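\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\BSP}{\textsc{BS}}
\newcommand{\RBSP}{\textsc{RBS}}
\newcommand{\Wrap}{\textsc{WrapAround}}

\title{A Short Solution of the Bike Sharing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Bike Sharing problem, $m$ identical agents must cross the unit interval as quickly as possible and bring along $b\le m$ bikes. The bikes may have different speeds, all greater than the walking speed, and an agent may leave a bike on the road for another to pick up. Czyzowicz et al.\ proved that an optimal schedule can be found in polynomial time, using a recursive construction together with linear and dynamic programming.

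We give a short, self-contained proof of their theorem. We apply McNaughton's wrap-around rule to the time that the bikes save over walking, and one inequality shows that every bike is in place when it is needed. The schedule is explicit: each agent takes at most two rides, and bikes change hands at most $m-1$ times in all. The same rule also gives their solution of the relaxed problem in which at most one bike may be abandoned.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group of $m$ agents and $b\le m$ bikes is located at the left end of the interval $[0,1]$. An agent walks at speed $1$, or rides bike $j$ at speed $v_j>1$. A bike carries one agent and stays wherever it is left. The \emph{Bike Sharing} (\BSP) problem of Czyzowicz et al.~\cite{bs} asks for a schedule that brings all agents and all bikes to the right end in the least time. In the \emph{Relaxed Bike Sharing} (\RBSP) problem, only the agents have to arrive.

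Consider, for example, three agents and two bikes of speeds $5$ and $10/3$, which is a rescaled form of the puzzle~\cite{quantum}. Compared with walking, a full crossing on the first bike saves $4/5$ units of time, and a full crossing on the second saves $7/10$. The total saving is $3/2$, so the best we can hope for is that each agent saves $1/2$. We hand out these savings in order. Agent $1$ takes $1/2$ from the first bike by riding it on $[0,5/8]$. Agent $2$ takes the remaining $3/10$ by riding it on $[5/8,1]$, and takes another $1/5$ by riding the second bike on $[0,2/7]$. Agent $3$ rides the second bike on $[2/7,1]$. Nobody has to wait for a bike, and all three arrive at time $1/2$.

We show that this procedure always works, once the bikes that are too slow to be shared have been given riders of their own.

\subsection{Related work}

Czyzowicz et al.~\cite{bs} formulated both problems and proved the optimality and polynomial time statements in Theorems~\ref{thm:main} and~\ref{thm:rbs} below. Their schedule for \BSP\ lets a leading group absorb the other riders one at a time, and calls itself recursively on each group. It has exponential size. To reach polynomial time, they repeatedly solve a linear program and simplify the schedule at an optimal vertex, and they replace the recursion by dynamic programming. We know of no other proof for bikes of arbitrary speeds. We take from~\cite{bs} the model, the lower bounds, and the idea of giving slow bikes their own riders, and we prove everything that we use. Our contribution is a different schedule for the main case, which makes the recursion on groups, the linear programs, the size reduction and the dynamic programming unnecessary.

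The way we divide the savings is McNaughton's wrap-around rule~\cite{mcnaughton} for preemptive scheduling on identical machines: lay the jobs end to end and cut the resulting line into equal parts. Gonzalez and Sahni~\cite{gs} treat machines of different speeds. In both settings a machine is available to any job at once, so there is no counterpart to the requirement that a bike reach a point before its next rider does.

Closest to our schedule is the \emph{cyclic scheme} of Higgins~\cite[Section~4]{higgins} for identical bikes, in which the agents ride consecutive stretches of length $b/m$, taken modulo $1$. He proves it feasible by comparing the numbers of stages that the agents have ridden. Our schedule reduces to his when all speeds are equal. To handle different speeds, we measure and compare time saved in place of distance ridden. An older variant, with a single bike and agents of different abilities, was studied by Chv\'atal~\cite{chvatal}.

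\subsection{Outline and results of the paper}

Write $u_j=1/v_j$, number the bikes so that $u_1\le\dots\le u_b$, and let
\[
T=1-\frac1m\sum_{j=1}^b(1-u_j).
\]
When $b=0$ everybody walks, so we assume $1\le b\le m$ throughout. In statements about running time the $u_j$ are rational and given in sorted order. Polynomial time means polynomial in $m$ and in the bit length of the $u_j$, since a schedule has a row for each agent. The main theorem is the following.

\begin{theorem}\label{thm:main}
The optimal arrival time for the \BSP\ problem is $\max\{u_b,T\}$, and an optimal schedule can be constructed in polynomial time. This schedule has at most two rides per agent and at most $m-1$ handovers, and its rides are computed with $O(m)$ arithmetic operations.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:lower} and Theorem~\ref{thm:all}.
\end{proof}

The same construction gives the other algorithmic result of~\cite{bs}.

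\begin{theorem}\label{thm:rbs}
If at most one bike may be abandoned, then an optimal schedule for the \RBSP\ problem can be constructed in polynomial time.
\end{theorem}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:bs} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:rbs} proves Theorem~\ref{thm:rbs}, and Section~\ref{sec:conclusion} concludes.

\section{Definitions and preliminary observations}\label{sec:prelim}

We represent schedules as in~\cite{bs}. Walking has label $0$, and $u_0=1$. A \emph{schedule} of \emph{size} $n$ is a pair $(X,M)$. The vector $X=(x_1,\dots,x_n)$ lists the lengths of consecutive subintervals that partition $[0,1]$. The entry $M(i,k)\in\{0,\dots,b\}$ is the label used by agent $i$ on subinterval $k$. The agent reaches the end of that subinterval at time $t_{i,k}=\sum_{l\le k}u_{M(i,l)}x_l$, and the \emph{arrival time} of the schedule is $\max_i t_{i,n}$.

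\begin{definition}\label{def:feasible}
A schedule is \emph{feasible} if no bike occurs twice in a column of $M$ and, whenever $M(i,k)=j\ne0$ with $k\ge2$, some agent $i'$ has $M(i',k-1)=j$ and $t_{i',k-1}\le t_{i,k-1}$. A bike is \emph{delivered} if it occurs in the last column, and \emph{abandoned} otherwise.
\end{definition}

The \RBSP\ problem is to minimize the arrival time over feasible schedules. The \BSP\ problem is to minimize it over feasible schedules that deliver every bike.

We shall work with savings. Put
\[
s_j=1-u_j,\qquad S=s_1+\dots+s_b,\qquad \sigma=S/m,
\]
so that $s_1\ge\dots\ge s_b>0$ and $T=1-\sigma$. Riding bike $j$ for a distance $d$ \emph{saves} $s_jd$. An agent reaches location $x$ at time $x$ minus what it has saved on $[0,x]$. Thus, of two agents, the one who has saved more on $[0,x]$ reaches $x$ first.

A \emph{ride} assigns an agent and a bike to an interval of positive length. A \emph{handover} occurs where one ride on a bike ends and the next ride on that bike begins. Two intervals \emph{overlap} if their intersection has positive length.

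\begin{claim}\label{claim:rides}
A finite list of rides, with the agents walking elsewhere, defines a feasible schedule if:
\begin{enumerate}
\item[(R1)] the rides on each bike $j$ cover an interval $[0,y_j]$ without overlapping;
\item[(R2)] no two rides of the same agent overlap;
\item[(R3)] at a handover at $x$, the agent leaving the bike has saved at least as much on $[0,x]$ as the agent taking it.
\end{enumerate}
\end{claim}
\begin{proof}
Cut $[0,1]$ at the endpoints of the rides, and record in $M$ what each agent does on each subinterval. By (R2) this is well defined, and (R1) and (R3) give the conditions of Definition~\ref{def:feasible}.
\end{proof}

\section{An optimal algorithm for the \texorpdfstring{\BSP}{BS} problem}\label{sec:bs}

\emph{Overview.} We first prove the lower bound $\max\{u_b,T\}$. When $u_b\le T$, we match it by dividing the total saving equally among the agents. When $u_b>T$, we give the slowest bike to one agent and repeat.

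\subsection{Lower bound on the arrival time}

The bound is from~\cite{bs}. We prove it for arbitrary motion, so no separate argument is needed to exclude waiting.

\begin{lemma}\label{lem:lower}
Bringing all agents and bikes to $1$ takes time at least $\max\{u_b,T\}$, even if agents may wait, slow down or turn back.
\end{lemma}
\begin{proof}
Bike $b$ needs time at least $u_b$. Let $d_{ij}$ be the net displacement of agent $i$ while using label $j$. Then $\sum_{j=0}^b d_{ij}=1$ for every agent $i$, and $\sum_{i=1}^m d_{ij}=1$ for every bike $j\ge1$. Agent $i$ needs time at least
\[
\sum_{j=0}^b u_jd_{ij}=1-\sum_{j=1}^b s_jd_{ij}.
\]
The average of the right-hand side over the agents is $1-S/m=T$.
\end{proof}

\subsection{An optimal schedule for the case \texorpdfstring{$u_b\le T$}{ub <= T}}\label{ssec:wrap}

In this case $\sigma\le s_j$ for every bike $j$. We take a tape $[0,S]$ and cut it in two ways, as in Figure~\ref{fig:tape}.

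\medskip
\noindent\textbf{Algorithm \Wrap.}
\begin{enumerate}
\item Cut the tape into consecutive \emph{blocks} $B_1,\dots,B_b$ of lengths $s_1,\dots,s_b$. The point of $B_j$ at distance $s_jx$ from its left end stands for location $x\in[0,1]$ on the trip of bike $j$.
\item Cut the tape into consecutive \emph{pieces} $P_1,\dots,P_m$, each of length $\sigma$.
\item Whenever $P_i$ overlaps $B_j$, agent $i$ rides bike $j$ over the locations that $P_i\cap B_j$ stands for.
\end{enumerate}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=5.4cm,y=0.7cm,baseline=(current bounding box.center)]
\draw (0,1) rectangle (0.8,2);   \node at (0.4,1.5) {$B_1$};
\draw (0.8,1) rectangle (1.5,2); \node at (1.15,1.5) {$B_2$};
\draw (0,0) rectangle (0.5,1);   \node at (0.25,0.5) {$P_1$};
\draw (0.5,0) rectangle (1,1);   \node at (0.75,0.5) {$P_2$};
\draw (1,0) rectangle (1.5,1);   \node at (1.25,0.5) {$P_3$};
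\node[above] at (0.8,2) {$4/5$};
\node[below] at (0,0) {$0$};   \node[below] at (0.5,0) {$1/2$};
\node[below] at (1,0) {$1$};   \node[below] at (1.5,0) {$3/2$};
\end{tikzpicture}
\quad
\begin{tabular}{cccc}
\toprule
Agent & $[0,\frac27]$ & $[\frac27,\frac58]$ & $[\frac58,1]$\\
\midrule
1 & 1 & 1 & 0\\
2 & 2 & 0 & 1\\
3 & 0 & 2 & 2\\
\bottomrule
\end{tabular}
\caption{The tape and the schedule matrix for the example of Section~\ref{sec:intro}.}
\label{fig:tape}
\end{figure}

\begin{theorem}\label{thm:wrap}
If $u_b\le T$, then \Wrap\ gives a feasible schedule that delivers every bike and in which every agent arrives at time $T$. It has at most two rides per agent and at most $m-1$ handovers.
\end{theorem}
\begin{proof}
A part of $B_j$ of length $\alpha$ stands for a ride of length $\alpha/s_j$, which saves exactly $\alpha$. Hence every agent saves $\sigma$ in total and arrives at time $T$. We check the three conditions of Claim~\ref{claim:rides}.

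(R1) The pieces cover each block without overlapping. So the rides on each bike cover $[0,1]$ without overlapping, and every bike is delivered.

(R2) No block is shorter than a piece, so a piece overlaps at most two blocks. Suppose it overlaps $B_j$ and $B_{j+1}$, in lengths $\alpha$ and $\sigma-\alpha$. The agent's ride on bike $j+1$ starts at $0$, and its ride on bike $j$ ends at $1$. These rides do not overlap, because their total length is
\[
\frac{\alpha}{s_j}+\frac{\sigma-\alpha}{s_{j+1}}\le\frac{\alpha}{\sigma}+\frac{\sigma-\alpha}{\sigma}=1 .
\]

(R3) A handover comes from one of the $m-1$ cuts between pieces. Say the cut between $P_i$ and $P_{i+1}$ lies inside $B_j$, so that bike $j$ passes from agent $i$ to agent $i+1$ at some location $x$. Let $\alpha=|P_i\cap B_j|$ and $\beta=|P_{i+1}\cap B_j|$. Either $B_j$ contains one of the two pieces, or the two pieces cover $B_j$. In both cases
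\begin{equation}\label{eq:key}
\alpha+\beta\ge\sigma .
\end{equation}
Agent $i$ saves $\alpha$ on the ride that ends at $x$, so it saves at least $\alpha$ on $[0,x]$. Agent $i+1$ saves $\beta$ on the ride that starts at $x$, so it saves at most $\sigma-\beta$ on $[0,x]$. By~\eqref{eq:key}, $\sigma-\beta\le\alpha$.
\end{proof}

\subsection{An optimal schedule for every input}

\begin{theorem}\label{thm:all}
There is a feasible schedule that delivers every bike and has arrival time $\max\{u_b,T\}$, at most two rides per agent, at most $m-1$ handovers, and size at most $m$. Its rides are computed with $O(m)$ arithmetic operations, and the pair $(X,M)$ is computed in polynomial time.
\end{theorem}
\begin{proof}
We use induction on $b$. If $\sigma\le s_b$, apply Theorem~\ref{thm:wrap}; this includes the case $b=1$. Otherwise $b\ge2$ and $u_b>T$. Let agent $m$ ride bike $b$ all the way, arriving at time $u_b$. For the other $m-1$ agents and $b-1$ bikes we have
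\[
\frac{S-s_b}{m-1}>\sigma>s_b\qquad\text{and}\qquad s_{b-1}\ge s_b .
\]
By induction they have a schedule in which every agent saves at least $s_b$, and so arrives by time $u_b$. Agent $m$ adds one ride and no handover.

The algorithm therefore removes slow bikes one at a time, updating $S$, and then runs \Wrap\ once, which merges two sorted lists of cuts. This takes $O(m)$ arithmetic operations. Every endpoint of a ride is $0$, $1$, or a handover location $(i\sigma-s_1-\dots-s_{j-1})/s_j$, where $\sigma$ belongs to the final instance. All the numbers thus have polynomial bit length. Sorting the at most $m-1$ handover locations gives $X$, with at most $m$ entries, and $M$ is filled in with $O(m^2)$ further operations.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The bound of $m-1$ handovers cannot be lowered in general: when $b=1$, every agent must ride the bike in order to arrive by time $T<1$.

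\section{The \texorpdfstring{\RBSP}{RBS} problem}\label{sec:rbs}

The total saving of a feasible schedule is at most $S$. So if $\sigma\le s_b$, then \Wrap\ remains optimal, however many bikes may be abandoned. For the rest of this section assume $\sigma>s_b$, so that $b\ge2$ and $s_1\ge\sigma>s_b$. Define
\[
f(y)=\frac{S-(1-y)s_b}{m},\qquad g(y)=ys_b+(1-y)s_1 .
\]
The function $f$ increases, $g$ decreases, $f(0)<g(0)$ and $f(1)>g(1)$. Hence they agree at a unique point $y^*\in(0,1)$. Their common value $\rho$ is the maximum of $\min\{f,g\}$ on $[0,1]$, and $s_b<\rho<s_1$. The number $1-\rho$ is the bound $T_1$ of~\cite{bs}.

\begin{lemma}\label{lem:rbslower}
In every feasible schedule, some agent saves at most $\rho$. If at most one bike is abandoned, then some agent saves at most $s_{b-1}$.
\end{lemma}
\begin{proof}
Suppose bike $b$ is ridden exactly on $[0,y]$. The average saving is at most $f(y)$. The last rider of bike $b$ (any agent, if $y=0$) reaches $y$ no earlier than $u_by$, and so saves at most $g(y)$ in total. This proves the first statement. For the second, one of the bikes $b-1$ and $b$ is delivered, and its last rider arrives no earlier than $u_{b-1}$.
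\end{proof}

As in~\cite{bs}, we match these bounds by letting one agent change from the slowest bike to the fastest at $y^*$. On the tape, this only requires reordering the blocks.

\begin{proof}[Proof of Theorem~\ref{thm:rbs}]
By Lemma~\ref{lem:rbslower}, it is enough to construct a feasible schedule that abandons only bike $b$ and in which every agent saves at least $\min\{\rho,s_{b-1}\}$. We use induction on $b$.

Suppose first that $\rho\le s_{b-1}$; this includes the case $b=2$. Lay out the blocks in the order $B_2,\dots,B_{b-1},B_1,B_b$, and keep only the initial part of $B_b$ of length $y^*s_b$. The tape has length $mf(y^*)=m\rho$. Cut it into $m$ pieces of length $\rho$, and assign rides as before. Since $\rho=g(y^*)$, the last piece stands for bike $b$ on $[0,y^*]$ and bike $1$ on $[y^*,1]$, and these rides do not overlap. All other pieces, and hence all cuts between pieces, lie within the full blocks, each of which has length at least $\rho$. The proof of Theorem~\ref{thm:wrap} does not depend on the order of the blocks. With $\rho$ in place of $\sigma$, it gives (R1), (R2) for the other agents, and (R3) at every handover. Every agent saves $\rho$.

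Suppose now that $\rho>s_{b-1}$, so that $b\ge3$. Let one agent ride bike $b-1$ all the way, and use primes for the remaining instance. It has the same function $g$, and
\[
\sigma'>f'(y^*)=\frac{m\rho-s_{b-1}}{m-1}>\rho=g(y^*).
\]
Hence $\sigma'>s_b$ and $\rho'\ge\rho$. By induction, each remaining agent saves at least $\min\{\rho',s_{b-2}\}\ge s_{b-1}$.

Each step solves one linear equation for $y^*$, whose coefficients come from sums of the input numbers. The running time is therefore polynomial, as in Theorem~\ref{thm:all}.
\end{proof}

The first statement of Lemma~\ref{lem:rbslower} places no limit on abandonment. So when $\rho\le s_{b-1}$, our schedule is also optimal if any number of bikes may be abandoned. Together with the case $\sigma\le s_b$, this recovers Theorem~3 of~\cite{bs}.

\section{Conclusion}\label{sec:conclusion}

The \BSP\ problem is solved by giving the slow bikes their own riders and cutting the remaining savings into equal consecutive shares. Each bike is available in time because the two rides that meet at a handover together save at least one full share.

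We have not solved the general \RBSP\ problem in which several bikes may be abandoned, a question raised in~\cite{bs}. There, the riders of several slow bikes compete for the fast ones. It would be interesting to know whether some arrangement of shortened blocks is still optimal.

\begin{thebibliography}{9}

\bibitem{chvatal}
V.~Chv\'atal.
On the bicycle problem.
\emph{Discrete Applied Mathematics}, 5:165--173, 1983.

\bibitem{bs}
J.~Czyzowicz, K.~Georgiou, R.~Killick, E.~Kranakis, D.~Krizanc, L.~Narayanan, J.~Opatrny, and D.~Pankratov.
The Bike Sharing Problem.
arXiv:2006.13241, 2020.

\bibitem{gs}
T.~Gonzalez and S.~Sahni.
Preemptive scheduling of uniform processor systems.
\emph{Journal of the ACM}, 25(1):92--101, 1978.

\bibitem{higgins}
P.~M. Higgins.
The Biker-hiker problem.
\emph{Journal of Combinatorics}, 15(1):105--134, 2024. arXiv:2104.08905.

\bibitem{mcnaughton}
R.~McNaughton.
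Scheduling with deadlines and loss functions.
\emph{Management Science}, 6(1):1--12, 1959.

\bibitem{quantum}
Challenge M217: Bike sharing.
\emph{Quantum}, November/December 1997.

\end{thebibliography}

\end{document}
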